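# The Price of Nonnegative Probabilities: Model-Based Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning (RL) fits a transition model and hands it to a planner. In a linear Markov decision process (MDP), the least-squares transition estimate has negative entries, so it does not define an MDP. Existing guarantees for *proper* models, whose entries are probabilities, need anchor states, a parametric form for the next-state distributions, or a sample size that grows with the number of states. Can a proper model be learned efficiently from linearity alone?

We show that the answer depends on what is known about the reward. If it is linear or belongs to a known class $\mathcal R$, then $\mathrm{poly}(d,H)(1+\log|\mathcal R|)/\varepsilon^2$ episodes suffice up to logarithms, where $d$ is the feature dimension, $H$ the horizon and $\varepsilon$ the planning loss. If the reward is revealed after the model is built, the minimax loss after $K$ episodes is $K^{-2/(d+2)}$, up to logarithms and factors independent of $K$. Signed least squares attains $K^{-1/2}$ on the same task, so nonnegativity costs exponentially many samples in $d$. We also show that, for every feature set, approximate anchor states are necessary and sufficient for a reward-independent proper model to predict optimal values.

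## 1 Introduction

The simplest approach to an unknown MDP is to estimate its transitions and treat the estimate as the truth. With few states this *plug-in* approach is minimax optimal [1, 2], and the estimate is itself an MDP. One can sample trajectories from it, pass it to any solver, and reuse it when the reward changes [3].

The linear MDP is the basic setting in which learning is possible with arbitrarily many states. Jin, Yang, Wang and Jordan [4] observed that its transitions cannot be learned in total variation, and that they need not be. Their algorithm implicitly uses a reweighting of the observed next states. Through *value-aware uniform concentration*, they prove that this reweighting is accurate on a small class of value functions. Its weights, however, can be negative. It cannot be sampled from, and its Bellman operator is not monotone. This leads to a question outside the scope of that work:

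**Can a genuine MDP that is good enough for planning be learned as efficiently as its signed counterpart?**

Here "good enough" means that the optimal policy of the learned MDP is nearly optimal in the true one. We assume nothing about the transitions beyond linearity. The table gives our bounds on the planning loss after $K$ episodes. It omits logarithms and factors polynomial in $d$, $H$ and the number of actions.

| Estimate | Knowledge of the reward | Upper bound | Lower bound |
|---|---|---|---|
| Signed (essentially [4, 5]) | none | $K^{-1/2}$ | |
| Proper | linear | $K^{-1/2}$ | |
| Proper | a class of size $e^D$, $1\le D\le K$ | $\sqrt{D/K}$ | $\sqrt{D^{(d-2)/(d+2)}/K}$ |
| Proper | none | $K^{-2/(d+2)}$ | $K^{-2/(d+2)}$ |

The upper bounds need no simulator. The lower bounds hold with a simulator, two actions and two steps. The last row applies to every method that fits transition probabilities without reference to the reward, including maximum likelihood, spectral methods and kernel smoothing.

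### 1.1 Related Work

**Proper models for linear MDPs:** Cui and Yang [6] and Wang, Yan and Fan [7] prove optimal plug-in guarantees with a simulator under the *anchor* assumption of [8]. This requires every feature to be a convex combination of a few known ones, so that the estimated model is nonnegative. Without anchors, [6] analyzes value iteration on a signed model. Other work restricts the next-state measures to a known parametric or finite class [9, 10]. Our upper bounds remove these assumptions, and our lower bounds show when they cannot be removed cheaply.

**Signed models and averaging:** Signed models are studied as pseudo-MDPs and factored linear models in [11, 12]. Stability has been obtained by constraining the regression weights [13], by using averagers [14], and by limiting extrapolation beyond the hull of sampled features [15]. These works analyze particular estimators. We know of no earlier lower bound on the cost of nonnegativity that covers all estimators.

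**Model-based versus model-free RL:** Sun et al. [16] show that model-based methods can be exponentially more sample efficient than model-free ones. Our separation goes in the other direction under a different formalization: we restrict the output of the learner, whereas they restrict its input. Fitting a model only to the value functions it must predict is the principle of [17, 18], and Theorem 3.3 shows that some such knowledge is necessary. Our exploration routine is the reward-free form of the algorithm of [4], due to Wang et al. [5].

## 2 Preliminaries

An episodic MDP has a finite but arbitrarily large state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a horizon $H$, an initial distribution $\rho$, and transition kernels $P_1,\dots,P_H$. We write $z=(x,a)$ and $P_hV(z)=\sum_{x'}P_h(x'|z)V(x')$.

A *reward* is a sequence $r$ of functions $r_h:\mathcal S\times\mathcal A\to[0,1]$. It determines the value $V_h^\pi$ of each policy $\pi$, and the optimal values
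$$Q_h^\star=r_h+P_hV^\star_{h+1},\qquad V_h^\star=\max_aQ_h^\star(\cdot,a),\qquad V^\star_{H+1}=0 .$$
The *loss* of $\pi$ is $\mathbb E_{x\sim\rho}[V_1^\star(x)-V_1^\pi(x)]$.

**Assumption A (Linear transitions [4]).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, with $d\ge2$ and $\|\phi\|\le1$, such that $P_h(x'|z)=\langle\phi(z),\mu_h(x')\rangle$ for unknown $\mu_h$. The vector $\mu_h(V):=\sum_xV(x)\mu_h(x)$ satisfies $\|\mu_h(V)\|\le\sqrt d\,\|V\|_\infty$ for every $V$.

Assumption A is in force throughout. Taking $V\equiv1$ shows that the features lie in a hyperplane:
$$\langle\phi(z),e\rangle=1\ \text{ for all }z,\qquad\text{for some }e\text{ with }\|e\|\le\sqrt d. \tag{1}$$
Rewards need not be linear. We call $r$ *linear* if $r_h=\langle\phi,\theta_h\rangle$ with $\|\theta_h\|\le\sqrt d$. We write $\mathrm{clip}$ for projection onto $[0,H]$, and $c,C$ for positive absolute constants.

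### 2.1 Proper and signed models

A *model learner* runs $K$ episodes, observes no rewards, and outputs Markov kernels $\hat P=(\hat P_h)$ on $\mathcal S$. We call $\hat P$ a *proper model*. A learner with a *simulator* instead makes $K$ adaptive queries $(h,z)$, each answered by a draw from $P_h(\cdot|z)$.

Given a reward $r$, let $\hat Q_h,\hat V_h$ be the optimal values in $(\hat P,r)$. We define $\mathrm{Loss}(\hat P,r)$ as the loss, in the true MDP, of a policy greedy for $\hat Q$. All our bounds hold under any tie-breaking rule. The reward is always fixed before learning begins, even when the learner is not shown it.

For comparison, let $(z_h^\tau,x_{h+1}^\tau)$ be the step-$h$ transition in episode $\tau$, and let $\phi_h^\tau=\phi(z_h^\tau)$. The *signed model* of [4] is
$$\tilde P_h^k(\cdot|z)=\sum_{\tau<k}\phi(z)^\top(\Lambda_h^k)^{-1}\phi_h^\tau\;\delta_{x_{h+1}^\tau},\qquad\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top. \tag{2}$$

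## 3 Main Results

Let $\mathcal R$ be a known finite class of rewards that contains zero. If nothing is known about the reward, take $\mathcal R=\{0\}$. For a failure probability $\delta$ and a large absolute constant $c_\beta$, set
$$\iota=\log(2dHAK/\delta),\qquad\beta=c_\beta H\sqrt{d^2\iota+\log|\mathcal R|},\qquad b_h^k(z)=\beta\|\phi(z)\|_{(\Lambda_h^k)^{-1}} .$$
Our online algorithms share one exploration routine.

> **Algorithm 1 (Exploration for $n\le K$ episodes).** For $k=1,\dots,n$:
> 1. Set $V^k_{H+1}=0$. For $h=H,\dots,1$, set $Q_h^k=\mathrm{clip}(\tilde P_h^kV_{h+1}^k+5b_h^k)$ and $V_h^k=\max_aQ_h^k(\cdot,a)$.
> 2. Run the policy $\pi_k$ that is greedy for $Q^k$.
>
> Return $\pi_1,\dots,\pi_n$ and $(\tilde P_h,\Lambda_h,b_h):=(\tilde P_h^{n+1},\Lambda_h^{n+1},b_h^{n+1})$.

The signed model handles any one reward at the parametric rate. This baseline is essentially known [4, 5].

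**Proposition 3.1.** *Run Algorithm 1 with $n=K$ and $\mathcal R=\{0\}$. For any fixed reward $r$, define $\tilde Q_{H+1}=0$ and $\tilde Q_h=\mathrm{clip}(r_h+\tilde P_h\max_a\tilde Q_{h+1}(\cdot,a))$. With probability $1-\delta$, the greedy policy for $\tilde Q$ has loss at most $CH^3\iota\sqrt{d^3/K}$.*

To obtain a proper model, we project the signed one. Let $\mathcal V$ consist of the functions
$$x\mapsto\max_a\ \mathrm{clip}\Big(r_h(x,a)+w^\top\phi(x,a)+\sqrt{\phi(x,a)^\top M\phi(x,a)}\Big)$$
with $r\in\mathcal R$, $h\in[H]$, $\|w\|\le2H(K+d)$ and $0\preceq M\preceq25\beta^2I$.

> **Algorithm 2 (Value-aware projection).** Run Algorithm 1 with $n=K$. Let $\hat P_h(\cdot|z)$ be a distribution $p$ on $\mathcal S$ that minimizes $\sup_{V\in\mathcal V}|\mathbb E_pV-\tilde P_hV(z)|$.

**Theorem 3.2.** *With probability $1-\delta$, simultaneously for all $r\in\mathcal R$ and all linear rewards $r$, Algorithm 2 satisfies*
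$$\mathrm{Loss}(\hat P,r)\le CH^3\sqrt{\frac{d\iota\,(d^2\iota+\log|\mathcal R|)}{K}} .$$

For linear rewards, therefore, plug-in planning needs no anchors, no simulator and no restriction on the form of $\mu_h$.

### 3.1 Results for rich or unknown rewards

One might expect the term $\log|\mathcal R|$ to disappear if we only ask for accuracy on each reward separately, as it does in Proposition 3.1. For proper models it does not.

**Theorem 3.3.** *Let $d\ge2$ and $1\le D\le K$. There are a feature map and an initial distribution, with $A=H=2$ and $|\mathcal S|\le3K^2$, and a reward class with $\log|\mathcal R|\le D+C\log(dK)$, for which the following holds. For every model learner that knows $\mathcal R$ and uses $K$ episodes or simulator queries, some linear MDP and some $r\in\mathcal R$ satisfy*
$$\mathbb E\,\mathrm{Loss}(\hat P,r)\ge c\sqrt{\frac{D^{(d-2)/(d+2)}}{dK}} .$$
*In particular, $D=K$ gives the lower bound $c\,d^{-1/2}K^{-2/(d+2)}$.*

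When $d\ge\log D$, we have $D^{(d-2)/(d+2)}\ge e^{-4}D$. In this regime Theorem 3.2 is optimal up to logarithms and factors polynomial in $d$ and $H$. With no knowledge of the reward, expected loss $\varepsilon$ requires
$$K\ge\big(c/(\varepsilon\sqrt d)\big)^{(d+2)/2}.$$
At $\varepsilon=c/(4\sqrt d)$ this exceeds $2^d$, while the signed model needs only $\mathrm{poly}(d)$ episodes.

The exponent $2/(d+2)$ is attained by ridge regression with its weights restricted to the simplex.

> **Algorithm 3 (Convex ridge model).** Let $n=\lfloor K/(H+1)\rfloor$. Run Algorithm 1 with $\mathcal R=\{0\}$ and $\delta=1/K$. Then, for each $h$:
> 1. Run $n$ new episodes. In each, follow a uniformly chosen $\pi_k$ up to step $h$ and take a uniform action there. Record the step-$h$ transitions $(z_j,x_j')_{j\le n}$.
> 2. Set $\hat P_h(\cdot|z)=\sum_jp_j(z)\delta_{x_j'}$, where $p(z)$ attains
> $$\Gamma_h(z)=\min_{p\ge0,\ \sum_jp_j=1}\ \Big\|\phi(z)-\sum_jp_j\phi(z_j)\Big\|^2+\|p\|^2. \tag{3}$$

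**Theorem 3.4.** *For $K\ge2H$ and every reward $r$, Algorithm 3 satisfies*
$$\mathbb E\,\mathrm{Loss}(\hat P,r)\le Cd^2H^3\iota^2\,(AH/K)^{2/(d+2)}.$$

Each row of this model is computed by one convex quadratic program in $n$ variables.

### 3.2 Results for a given feature set

Theorem 3.3 uses worst-case features. We now identify the feature sets that avoid the exponential cost.

Let $\Phi$ be a finite subset of the unit ball that satisfies (1). Its *anchor number* $N_\Phi(\eta)$ is the least size of a subset whose convex hull is within distance $\eta$ of every point of $\Phi$.

Let $K_\Phi(\varepsilon)\ge1$ be the least number of simulator queries with which a model learner can guarantee $\|\hat Q_1-Q_1^\star\|_\infty\le\varepsilon$ with probability $0.995$. The guarantee must hold for each linear MDP with feature set $\Phi$ and each reward, and the reward is not shown to the learner.

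**Theorem 3.5.** *For every $\Phi$, $H\ge2$ and $\varepsilon\in(0,1]$, with $N=N_\Phi\big(\varepsilon/(2H^2\sqrt d)\big)$,*
$$N_\Phi(24d\varepsilon)\ \le\ K_\Phi(\varepsilon)\ \le\ CH^5N\log(HN)/\varepsilon^2 .$$

Thus $K_\Phi(\varepsilon)$ is polynomial in $(d,H,1/\varepsilon)$ for a family of feature sets exactly when $N_\Phi(\eta)$ is polynomial in $(d,1/\eta)$. The upper bound is the usual anchor construction, and the converse is new.

## 4 Mechanisms

We describe the main ideas here. Complete proofs are in Appendices A–D.

**Step 1: Nonnegativity is free on a fixed value class.** Value-aware uniform concentration makes $\tilde P_h$ accurate on all of $\mathcal V$ at once. The true kernel is a candidate in Algorithm 2, so projection at most doubles the error. The projected model could still move to unexplored states and accumulate errors there. This is ruled out because the accumulated uncertainty is itself a member of $\mathcal V$, so the model must predict it correctly too.

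**Step 2: Without such a class, a proper model can only interpolate.** If no next state is seen twice, the learner knows nothing about a state except the feature that produced it. Placing weights $q_k$ on the observed states then imitates the feature $\sum_kq_k\phi_k$, with noise of order $\|q\|$. A proper model has $\|q\|_1\le1$.

A sphere in the feature hyperplane contains about $\eta^{-(d-2)/2}$ points that are each $\eta$-far from the hull of the others. To reach accuracy $\eta$, each needs $\eta^{-2}$ samples of its own. This gives $\eta^{-(d+2)/2}$ in total.

**Step 3: Interpolation has its own leverage score.** Without the simplex constraint, the minimizer of (3) is the vector of signed weights in (2). The minimum is then the leverage score $\phi^\top\Lambda^{-1}\phi$, whose average over the data is at most $d/n$. With the constraint, we show that the expected minimum is $\tilde O(n^{-4/(d+2)})$ for every distribution of features. Linearity of the previous transition transfers this bound from the exploration policies to all policies.

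## 5 Conclusion

In a linear MDP, a proper model can be learned at the parametric rate when the rewards it will serve are known to form a small class. Otherwise its minimax rate is nonparametric, although planning from the same number of episodes remains easy. Three points deserve comment.

**On computation.** Theorem 3.2 is a statistical result, since Algorithm 2 optimizes over all distributions on $\mathcal S$. We do not know whether a proper model for all linear rewards can be found in time polynomial in $d$, $H$, $A$ and $1/\varepsilon$.

**On the remaining gap.** For fixed $d$ and a reward class of intermediate size, our bounds differ by a factor of at most $D^{2/(d+2)}$ in their dependence on $D$. We have not optimized the powers of $d$ and $H$.

**On the scope of the lower bound.** Theorem 3.3 concerns planners that solve the learned MDP with the given reward. It does not apply to planners that return to the raw data or transform the reward. Its rewards are nonlinear, which Theorem 3.2 shows to be unavoidable.

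## A Proofs of Proposition 3.1 and Theorem 3.2

**Notation:** Fix one additional reward $r^\circ$, which the algorithm need not know. Let $\mathcal V^\circ\supseteq\mathcal V$ be the value class built from $\mathcal R\cup\{r^\circ\}$.

We begin with the uniform concentration bound of [4], adapted to this class.

**Lemma A.1.** *With probability $1-\delta/3$, we have $|(\tilde P_h^k-P_h)V(z)|\le b_h^k(z)$ for all $k\le n+1$, all $h$ and $z$, and all $V\in\mathcal V^\circ$.*

*Proof.* Since $P_hV=\langle\phi,\mu_h(V)\rangle$,
$$(\tilde P_h^k-P_h)V(z)=\phi(z)^\top(\Lambda_h^k)^{-1}\Big(\sum_{\tau<k}\phi_h^\tau\big[V(x_{h+1}^\tau)-P_hV(z_h^\tau)\big]-\mu_h(V)\Big).$$
It suffices to bound the $(\Lambda_h^k)^{-1}$-norm of the last factor by $\beta$. The term $\mu_h(V)$ contributes at most $H\sqrt d$.

For a fixed offset $r_h$, two members of $\mathcal V^\circ$ differ by at most $\|w-w'\|+\|M-M'\|_F^{1/2}$. Covering the parameters therefore gives a $1/K$-net whose size has logarithm at most $C(\log|\mathcal R|+d^2\iota+d^2\log(1+\beta^2))$. Moreover,
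$$1+\beta^2\le(1+c_\beta^2)(1+H^2d^2\iota)(1+d^{-2}\log|\mathcal R|).$$
By Lemma E.1 and a union bound over $h$, the squared norm is at most
$$CH^2\big(1+\log(1+c_\beta^2)\big)(d^2\iota+\log|\mathcal R|).$$
This is at most $\beta^2$ once $c_\beta$ is a large enough absolute constant. ∎

Next we define the accumulated uncertainty by $\bar U_{H+1}=0$ and
$$U_h=\min\{H,\ 4b_h+P_h\bar U_{h+1}\},\qquad\bar U_h=\max_aU_h(\cdot,a).$$
By linearity, $\bar U_h\in\mathcal V$. Also $V_h^k\in\mathcal V$, because its regression weight has norm at most $Hn$.

**Lemma A.2.** *Let $\varepsilon_n=C\beta H\sqrt{d\iota/n}$. With probability $1-2\delta/3$, Lemma A.1 holds and, for all policies $\pi$ and all $h$,*
$$\mathbb E_\pi\bar U_h(x_h)\le\varepsilon_n,\qquad\mathbb E_\pi\|\phi(z_h)\|_{\Lambda_h^{-1}}\le\varepsilon_n/H .$$

*Proof.* Lemma A.1 gives
$$\min\{H,\ P_hV_{h+1}^k+4b_h^k\}\le Q_h^k\le P_hV_{h+1}^k+6b_h^k .$$
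Since $b_h^k\ge b_h$, the left inequality and backward induction give $Q_h^k\ge U_h$.

Now unroll the right inequality along each episode. The Azuma–Hoeffding inequality, applied to the transitions and the initial states, gives with probability $1-\delta/3$
$$n\,\mathbb E_\rho\bar U_1\le\sum_k\mathbb E_\rho V_1^k\le6\sum_{k,h}b_h^k(z_h^k)+CH\sqrt{nH\iota}\le n\varepsilon_n .$$
The last step uses Cauchy–Schwarz and Lemma E.2.

Because $U_h\ge P_h\bar U_{h+1}$, the quantity $\mathbb E_\pi\bar U_h(x_h)$ is nonincreasing in $h$. This proves the first claim. The second follows from $U_h\ge H\|\phi\|_{\Lambda_h^{-1}}$, which holds since $\beta\ge H$ and $\|\phi\|_{\Lambda_h^{-1}}\le1$. ∎

**Lemma A.3.** *On the event of Lemma A.2, if $|Q_h-Q_h^\star|\le U_h$ for all $h$, then any policy $\pi$ greedy for $Q$ has loss at most $2H\varepsilon_n$.*

*Proof.* The loss equals $\sum_h\mathbb E_\pi[V_h^\star(x_h)-Q_h^\star(z_h)]$. By greediness, each bracket is at most $2\bar U_h(x_h)$. ∎

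*Proof of Proposition 3.1.* Take $r^\circ=r$, so that $\tilde V_{h+1}=\max_a\tilde Q_{h+1}(\cdot,a)$ lies in $\mathcal V^\circ$. Clipping does not increase the distance to $Q_h^\star\in[0,H]$. Hence
$$|\tilde Q_h-Q_h^\star|\le\min\{H,\ b_h+P_h|\tilde V_{h+1}-V_{h+1}^\star|\}.$$
By backward induction this is at most $U_h$. Apply Lemma A.3. ∎

*Proof of Theorem 3.2.* We use the minimum-distance argument of [19]. The true kernel is a candidate in Algorithm 2, so Lemma A.1 gives
$$|(\hat P_h-P_h)V|\le2b_h\qquad\text{for all }V\in\mathcal V.$$
If $r\in\mathcal R$ or $r$ is linear, then $V^\star_{h+1}\in\mathcal V$. Suppose that $|\hat V_{h+1}-V_{h+1}^\star|\le\bar U_{h+1}$, which holds for $h=H$. As $\hat P_h$ is nonnegative and $\bar U_{h+1}\in\mathcal V$,
$$|\hat Q_h-Q_h^\star|\le|(\hat P_h-P_h)V_{h+1}^\star|+\hat P_h\bar U_{h+1}\le4b_h+P_h\bar U_{h+1}.$$
The left side is also at most $H$, so it is at most $U_h$. This closes the induction, and Lemma A.3 finishes the proof. ∎

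## B Proof of Theorem 3.3

We first define a family of transitions for any features satisfying (1). It uses the paired construction of Paninski [20].

**Notation:** Let $L=K^2$ and $\alpha\in(0,1/2]$. The state space contains *terminal* states $(j,y)\in[L]\times\{\pm1\}$. For $\sigma\in\{\pm d^{-1/2}\}^d$ and $s\in\{\pm1\}^L$, set
$$P_1\big((j,y)\,|\,z\big)=\frac{1+\alpha\,y\,s_j\langle\sigma,\phi(z)\rangle}{2L}. \tag{4}$$
Later transitions are uniform on the terminal states.

Here $\mu_1(j,y)=(e+\alpha ys_j\sigma)/(2L)$. Assumption A holds because
$$\tfrac12|V(j,1)+V(j,-1)|+\tfrac12|V(j,1)-V(j,-1)|\le\|V\|_\infty .$$
Let $f(j,y)=ys_j$, and let $f=0$ on all other states. Then $P_1f(z)=\alpha\langle\sigma,\phi(z)\rangle$.

Only step 1 is informative, and an episode can be simulated with one query there. We may therefore assume that the learner makes exactly $K$ queries at step 1. A *transcript* $o$ lists the queries, with features $\phi_k$, and the answers $(j_k,y_k)$. We call it *simple* if the $j_k$ are distinct.

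Let $\mathbb P_0$ be the law under which all answers are uniform. The likelihood ratio of (4) with respect to $\mathbb P_0$ is
$$W(o)=\prod_k\big(1+\alpha y_ks_{j_k}\langle\sigma,\phi_k\rangle\big).$$
Under both laws the $j_k$ are independent and uniform, so $o$ is simple with probability at least $1/2$.

Let $\Pi$ be the uniform prior on $(\sigma,s)$. For simple $o$,
$$\mathbb E_\Pi W(o)=1,\qquad\mathbb E_\Pi W(o)^2\le e^{K\alpha^2}. \tag{5}$$
The posterior is thus $W(o)\Pi$. Under it, $\sigma$ is still uniform. Given $\sigma$, the $s_j$ are independent, with mean $\alpha y_k\langle\sigma,\phi_k\rangle$ if $j=j_k$ and mean zero if $j$ was not observed.

The key lemma shows that any prediction of $f$ suffers either bias or noise.

**Lemma B.1.** *Fix a simple transcript, a vector $v\in\mathbb R^d$, and a signed measure $\kappa$ on $\mathcal S$ with $\|\kappa\|_1\le1$. There is $q\in\mathbb R^K$ with $\|q\|_1\le1$ such that, with posterior probability at least $1/80$,*
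$$\big|\kappa(f)-\alpha\langle\sigma,v\rangle\big|\ge\frac13\max\Big\{\frac{\alpha}{\sqrt d}\Big\|v-\sum_kq_k\phi_k\Big\|,\ \|q\|\Big\}.$$

*Proof.* Put $t_j=\kappa(j,1)-\kappa(j,-1)$ and $q_k=y_kt_{j_k}$. Then $Y:=\kappa(f)-\alpha\langle\sigma,v\rangle$ is the sum of
$$Y_1=\alpha\Big\langle\sigma,\sum_kq_k\phi_k-v\Big\rangle,\qquad Y_2=\sum_jt_j\big(s_j-\mathbb E[s_j|\sigma]\big).$$
These two terms are orthogonal.

The first is a Rademacher sum, so $\mathbb EY_1^2=\alpha^2\|v-\sum_kq_k\phi_k\|^2/d$ and $\mathbb EY_1^4\le3(\mathbb EY_1^2)^2$.

Given $\sigma$, each centered $s_j$ has variance in $[3/4,1]$ and fourth moment at most $3$. Hence $\mathbb EY_2^2\ge\frac34\|t\|^2\ge\frac34\|q\|^2$, and $\mathbb EY_2^4\le3\|t\|^4\le\frac{16}3(\mathbb EY_2^2)^2$.

It follows that $\mathbb EY^4\le8(\mathbb EY_1^4+\mathbb EY_2^4)\le43(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $Y^2\ge\mathbb EY^2/4$ with probability at least $9/(16\cdot43)>1/80$. ∎

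*Proof of Theorem 3.3.* Set
$$G=D^{\frac{d-2}{d+2}},\quad\tau=\sqrt{G/K},\quad\alpha=\tfrac12\sqrt{D/K},\quad\eta=\tfrac12D^{-\frac2{d+2}},\quad\Delta=\frac{\tau}{36\sqrt d}.$$
Note that $\alpha\eta=\tau/4$ and $\tau\le1$.

*Features.* By Lemma E.4, there are $N=\lceil G/2\rceil\le K$ unit vectors $u_i\in\mathbb R^{d-1}$ with $|\langle u_i,u_{i'}\rangle|\le1-\eta$ for $i\ne i'$. The initial state is uniform on $N$ nonterminal states $x_1,\dots,x_N$, with
$$\phi(x_i,1)=(1,u_i)/\sqrt2,\qquad\phi(x_i,2)=(1,-u_i)/\sqrt2 .$$
Terminal states have feature $(1,0)/\sqrt2$. Condition (1) holds with $e=(\sqrt2,0)$. Put $v_i=(0,u_i)/\sqrt2$.

*Rewards.* Add an independent uniform sign $\xi$ to the prior $\Pi$, and write $\theta=(\sigma,s,\xi)$. Define the reward $r^\theta$ by
$$r_1(x_i,1)=\tfrac12-\alpha\langle\sigma,v_i\rangle+\xi\Delta,\qquad r_2=(1+f)/2,$$
with $r_1=1/2$ elsewhere. These values lie in $[0,1]$. In the true MDP, $Q_1^\star(x_i,1)-Q_1^\star(x_i,2)=\xi\Delta$.

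For a proper model, let $\kappa_i=\frac12\big(\hat P_1(\cdot|x_i,1)-\hat P_1(\cdot|x_i,2)\big)$, so that $\|\kappa_i\|_1\le1$. The corresponding gap in the model is $\xi\Delta+Y_i$, where $Y_i=\kappa_i(f)-\alpha\langle\sigma,v_i\rangle$. On the event
$$B_i=\{\theta:\ \Delta+\xi Y_i<0\},$$
the model strictly prefers the wrong action at $x_i$. Therefore
$$\mathrm{Loss}(\hat P,r^\theta)\ge\frac{\Delta}{N}\sum_i\mathbf 1\{\theta\in B_i\}. \tag{6}$$

*Posterior error.* Fix a simple transcript and any proper model. At least half of the states $x_i$ were queried at most $2K/N\le4/\tau^2$ times. Fix such an $i$, and take $q$ from Lemma B.1 applied to $(\kappa_i,v_i)$. Let $\omega$ be the sum of $|q_k|$ over the queries made at $x_i$.

If $\omega>1/2$, then Cauchy–Schwarz gives $\|q\|\ge\tau/4$. If $\omega\le1/2$, then taking the inner product with $(0,u_i)$ gives
$$\Big\|v_i-\sum_kq_k\phi_k\Big\|\ge\frac{1-\omega-(1-\eta)(1-\omega)}{\sqrt2}\ge\frac{\eta}{2\sqrt2}.$$
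In both cases the bound in Lemma B.1 is at least $\tau/(24\sqrt{2d})>\Delta$. The sign $\xi$ is independent of $Y_i$ under the posterior, so
$$\mathbb E_\Pi[W(o)\mathbf 1_{B_i}]\ge1/160 .$$
Let $T=640e^{K\alpha^2}$. By (5), $\mathbb E_\Pi[W\mathbf 1\{W>T\}]\le1/640$. Hence
$$\mathbb E_\Pi[\min\{W(o),T\}\mathbf 1_{B_i}]\ge3/640. \tag{7}$$

*A small reward class.* We replace $\Pi$ by a sample from it, in the manner of Newman [21]. Whatever the model, $B_i$ is an affine threshold event in $(\xi\sigma,\xi s)$. By Sauer's lemma there are at most $2^{(L+d+1)^2}$ such events. There are at most $(12K^4)^K$ transcripts. So the functions $\theta\mapsto\min\{W_\theta(o),T\}\mathbf 1_B(\theta)$ form a family whose size has logarithm at most $C(dK)^4$.

Let $J=\lceil CT^2(dK)^4\rceil$. By Hoeffding's inequality and a union bound, there exist $\theta_1,\dots,\theta_J$ on which every function in this family has average within $1/640$ of its $\Pi$-mean. Put $\mathcal R=\{0,r^{\theta_1},\dots,r^{\theta_J}\}$. This class does not depend on the learner, and $\log|\mathcal R|\le D/2+C\log(dK)$.

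Finally, take any learner and average its expected loss over these $J$ instances. By (6), (7) and a change of measure, the average is at least
$$\mathbb E_0\Big[\frac\Delta N\sum_i\frac1J\sum_{l\le J}W_{\theta_l}(o)\mathbf 1\{\theta_l\in B_i\}\Big]\ge\Delta\cdot\mathbb P_0(o\text{ is simple})\cdot\frac12\cdot\frac1{320}\ge\frac{\Delta}{1280}.$$
Some instance attains at least the average. ∎

## C Proof of Theorem 3.4

**Notation:** Here $\beta=c_\beta dH\sqrt\iota$ and $n\ge K/(4H)$. Let $\nu_h$ be the law of $x_h$ under a uniformly chosen $\pi_k$. *Batch $h$* denotes the $n$ transitions used to build $\hat P_h$.

We first transfer bounds from $\nu_h$ to arbitrary policies.

**Lemma C.1.** *With probability $1-\delta$ over Algorithm 1, for all $h$, all $\pi$ and all $g:\mathcal S\to[0,H]$,*
$$\mathbb E_\pi g(x_h)\le C\beta\sqrt{d\iota}\,\big(\iota dH^2/n+\mathbb E_{\nu_h}g^2\big)^{1/2}.$$

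*Proof.* For $h=1$ this is Jensen's inequality. For $h\ge2$, let $w=\mu_{h-1}(g)$. By Lemma A.2,
$$\mathbb E_\pi g(x_h)=\mathbb E_\pi\langle\phi(z_{h-1}),w\rangle\le\|w\|_{\Lambda_{h-1}}\,\varepsilon_n/H .$$
By Lemma E.3, with probability $1-\delta/3$, for all $h$ and $g$,
$$\|w\|^2_{\Lambda_{h-1}}\le C\iota\|w\|^2+2\sum_k\mathbb E_{\pi_k}\big[P_{h-1}g(z_{h-1})^2\big]\le C\iota dH^2+2n\,\mathbb E_{\nu_h}g^2 .$$
Combining the two displays proves the claim. ∎

Next we bound the constrained leverage score (3). Weights of this kind are used for covariate balancing [23]. The geometric device in the proof comes from Dudley's approximation of convex bodies [22].

**Lemma C.2.** *Take finitely many points in the intersection of a hyperplane with the unit ball of $\mathbb R^d$. For each point, let $\Gamma$ be the minimum in (3) computed from the other points. For $\eta\in(0,1]$, at most $(50/\eta)^{(d+2)/2}$ of the points have $\Gamma>2\eta^2$.*

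*Proof.* Identify the points isometrically with points in the unit ball of $\mathbb R^m$, where $m=d-1$. Let $\mathcal Y$ be a maximal $\sqrt\eta$-separated subset of the sphere of radius $2$. Comparing volumes inside a spherical shell gives
$$|\mathcal Y|\le2m(1+4/\sqrt\eta)^{m-1}\le2d(25/\eta)^{(d-2)/2}.$$
Let $R=\lceil\eta^{-2}\rceil$. For each $y\in\mathcal Y$, mark the $R$ points nearest to $y$, or all points if there are fewer. At most $R|\mathcal Y|\le(50/\eta)^{(d+2)/2}$ points are marked.

Let $\phi$ be unmarked. Let $\mathcal C$ be the set of convex combinations of the other points with all weights at most $1/R$. Suppose that $t=\mathrm{dist}(\phi,\mathcal C)>0$, and choose a unit vector $u$ with $\langle u,\phi-\psi\rangle\ge t$ for all $\psi\in\mathcal C$.

There is $\lambda\ge1$ with $\|\phi+\lambda u\|=2$, and there is $y\in\mathcal Y$ within $\sqrt\eta$ of $\phi+\lambda u$. Each of the $R$ points $\psi$ marked by $y$ satisfies
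$$\begin{aligned}0\ge\|y-\psi\|^2-\|y-\phi\|^2&=\|\phi-\psi\|^2+2\langle y-\phi,\phi-\psi\rangle\\&\ge\|\phi-\psi\|^2-2\sqrt\eta\,\|\phi-\psi\|+2\lambda\langle u,\phi-\psi\rangle\\&\ge2\lambda\langle u,\phi-\psi\rangle-\eta .\end{aligned}$$
The mean of these $R$ points lies in $\mathcal C$, so averaging gives $t\le\eta/2$. Thus $\Gamma\le\eta^2/4+1/R\le2\eta^2$. ∎

**Lemma C.3.** *Condition on Algorithm 1, and let $V:\mathcal S\to[0,H]$ be independent of batch $h$. Then*
$$\mathbb E\,\mathbb E_{x\sim\nu_h}\max_a\big|(\hat P_h-P_h)V(x,a)\big|^2\le CdH^2\iota^2(A/n)^{4/(d+2)} .$$

*Proof.* We have
$$(\hat P_h-P_h)V(z)=\sum_jp_j(z)\big[V(x_j')-P_hV(z_j)\big]+\Big\langle\sum_jp_j(z)\phi(z_j)-\phi(z),\ \mu_h(V)\Big\rangle .$$
Given $V$ and the $z_j$, the first term is sub-Gaussian with variance proxy $H^2\|p(z)\|^2\le H^2\Gamma_h(z)$. The square of the second is at most $dH^2\Gamma_h(z)$. The left side of the lemma is therefore at most $CdH^2\log(2A)\,\mathbb E\max_a\Gamma_h(x,a)$.

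A fresh pair $(x,a)$, with $x\sim\nu_h$ and $a$ uniform, is exchangeable with $z_1,\dots,z_n$. Put $\eta_0=50(A/n)^{2/(d+2)}$. Lemma C.2 and a union bound over actions give, for $\eta\in(0,1]$,
$$\mathbb P\big(\max_a\Gamma_h(x,a)>2\eta^2\big)\le\min\{1,(\eta_0/\eta)^{(d+2)/2}\}\le\min\{1,\eta_0^2/\eta^2\}.$$
Since $\Gamma_h\le5$ and $\eta_0^2\ge1/n$,
$$\mathbb E\max_a\Gamma_h(x,a)\le5\int_0^1\min\{1,\eta_0^2/t\}\,dt\le5\eta_0^2(1+\log n).\qquad∎$$

*Proof of Theorem 3.4.* For any policy $\pi$, telescoping under the true dynamics gives
$$\mathbb E_\rho[\hat V_1-V_1^\pi]=\sum_h\mathbb E_\pi\big[(\hat P_h-P_h)\hat V_{h+1}(z_h)+\hat V_h(x_h)-\hat Q_h(z_h)\big].$$
The difference $\hat V_h(x_h)-\hat Q_h(z_h)$ is nonnegative, and it vanishes for a greedy policy. Let $g_h(x)=\max_a|(\hat P_h-P_h)\hat V_{h+1}(x,a)|$, which lies in $[0,H]$. Subtracting the identity for an optimal policy from the one for the greedy policy gives
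$$\mathrm{Loss}(\hat P,r)\le2\sum_h\sup_\pi\mathbb E_\pi g_h(x_h).$$
Given Algorithm 1, the function $\hat V_{h+1}$ depends only on batches $h+1,\dots,H$, so Lemma C.3 applies to it. Lemma C.1 and Jensen's inequality now yield
$$\mathbb E\,\mathrm{Loss}(\hat P,r)\le H\delta+CH\beta\sqrt{d\iota}\,\Big(\frac{\iota dH^2}{n}+dH^2\iota^2(A/n)^{4/(d+2)}\Big)^{1/2}.$$
Since $1/n\le(A/n)^{4/(d+2)}$ and $\delta=1/K$, this is the stated bound. ∎

## D Proof of Theorem 3.5

*Upper bound.* Take $N$ anchors at accuracy $\eta=\varepsilon/(2H^2\sqrt d)$. At every step, query each anchor $\lceil2H^4\log(400HN)/\varepsilon^2\rceil$ times. For each $z$, choose a convex combination of anchors within $\eta$ of $\phi(z)$. Let $\hat P_h(\cdot|z)$ be the same combination of their empirical distributions.

By Hoeffding's inequality, with probability $0.995$ every anchor's estimate of $P_hV^\star_{h+1}$ has error at most $\varepsilon/(2H)$. The approximation of features adds at most $H\sqrt d\,\eta=\varepsilon/(2H)$. Hence
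$$\|\hat Q_h-Q_h^\star\|_\infty\le\|\hat V_{h+1}-V_{h+1}^\star\|_\infty+\varepsilon/H,$$
and the bound follows by induction.

*Lower bound.* Let $\eta=24d\varepsilon$, and suppose that $1\le K<N_\Phi(\eta)$. Use the transitions (4) with $\alpha=1/2$ and $(\sigma,s)\sim\Pi$. Include one nonterminal state for each point of $\Phi$, and give the terminal states any feature in $\Phi$. Let $r_2=(1+f)/2$, and let all other rewards be zero.

Fix a simple transcript and a proper model. By the definition of $N_\Phi$, some pair $z$ has $\phi(z)$ at distance greater than $\eta$ from $\mathrm{conv}\{\phi_k\}$. Apply Lemma B.1 with $\kappa=\hat P_1(\cdot|z)$ and $v=\phi(z)$, and let $t=\|v-\sum_kq_k\phi_k\|$. By (1), $1-\sum_kq_k\le\sqrt d\,t$.

Since $\|q\|_1\le1$, there is a probability vector $p$ with $p\ge q$ coordinatewise. It satisfies $\|p-q\|_1=1-\sum_kq_k$. Consequently
$$\eta<\Big\|v-\sum_kp_k\phi_k\Big\|\le t+\sqrt d\,t\le2\sqrt d\,t .$$
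With posterior probability at least $1/80$, therefore,
$$|\hat Q_1(z)-Q_1^\star(z)|=\tfrac12\big|\kappa(f)-\alpha\langle\sigma,v\rangle\big|\ge\frac{t}{12\sqrt d}>\frac{\eta}{24d}=\varepsilon .$$
Averaged over the prior, the learner fails with probability at least $1/160>0.005$. It fails at least this often on some instance. ∎

## E Auxiliary Lemmas

In the first three lemmas, $\|\phi_\tau\|\le1$ and $\Lambda_k=I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$.

**Lemma E.1** ([4, Lemma D.4]). *Let $x_\tau$ be adapted to a filtration $(\mathcal F_\tau)$, and let $\phi_\tau$ be $\mathcal F_{\tau-1}$-measurable. Let $\mathcal G$ be a class of functions bounded by $H$, with $\epsilon$-covering number $\mathcal N_\epsilon$ in the supremum norm. With probability $1-\delta$, for all $k$ and all $V\in\mathcal G$,*
$$\Big\|\sum_{\tau\le k}\phi_\tau\big(V(x_\tau)-\mathbb E[V(x_\tau)|\mathcal F_{\tau-1}]\big)\Big\|^2_{\Lambda_k^{-1}}\le4H^2\Big[\frac d2\log(1+k)+\log\frac{\mathcal N_\epsilon}\delta\Big]+8k^2\epsilon^2 .$$

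**Lemma E.2** (Elliptical potential; see [4, Lemma D.2]). *We have $\sum_{k\le n}\|\phi_k\|^2_{\Lambda_{k-1}^{-1}}\le2d\log(1+n)$.*

**Lemma E.3.** *If $(\phi_k)$ is adapted, then with probability $1-\delta$,*
$$\sum_{k\le n}\phi_k\phi_k^\top\preceq2\sum_{k\le n}\mathbb E[\phi_k\phi_k^\top|\mathcal F_{k-1}]+\log(d/\delta)\,I .$$

*Proof.* For $X_k=\phi_k\phi_k^\top$ we have $\exp(X_k)\preceq I+2X_k$. Thus $\log\mathbb E[\exp(X_k)|\mathcal F_{k-1}]\preceq2\mathbb E[X_k|\mathcal F_{k-1}]$. By Lieb's concavity theorem, as used in [24], $\mathrm{tr}\exp\sum_{\tau\le k}(X_\tau-2\mathbb E[X_\tau|\mathcal F_{\tau-1}])$ is a supermartingale with initial value $d$. Apply Markov's inequality. ∎

**Lemma E.4.** *For $d\ge2$ and $\eta\in(0,1/2]$, there are at least $\frac12(2\eta)^{-(d-2)/2}$ unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products are at most $1-\eta$ in absolute value.*

*Proof.* For $d=2$, one vector suffices. Otherwise take a maximal family $u_1,\dots,u_N$ with this property. The $2N$ caps $\{u:\langle u,\pm u_i\rangle>1-\eta\}$ cover the unit sphere. Each cap lies in a ball of radius $\sqrt{2\eta}$, centered at $\pm(1-\eta)u_i$. Surface area is monotone under inclusion of convex bodies, so each cap has at most a fraction $(2\eta)^{(d-2)/2}$ of the area of the sphere. Hence $2N(2\eta)^{(d-2)/2}\ge1$. ∎
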